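# A Short Proof of an Invariance-like Theorem for Nonautonomous Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the LaSalle–Yoshizawa theorem for switched nonsmooth systems due to Kamalapurkar, Rosenfeld, Parikh, Teel, and Dixon. The theorem concerns countably many measurable subsystems that are locally bounded, uniformly in time and in the index, with finitely many active near each state at each time. If they share a locally Lipschitz non-strict Lyapunov function, then maximal generalized solutions that start in a suitable sublevel set are complete and bounded, and the dissipation rate tends to zero along them. The proof transfers one affine inequality at a time from the subsystems to the switched system. One application of the finite intersection property covers both the Filippov and the Krasovskii regularization.

**Index Terms.** switched systems, differential inclusions, nonsmooth Lyapunov functions

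## I. Introduction

The subject of this note is the asymptotic behavior of switched nonautonomous systems whose subsystems share a Lyapunov function with a negative semidefinite derivative. Such functions are typical in adaptive control. State-dependent switching complicates the analysis because a generalized solution can slide along a switching surface with a velocity that belongs to no subsystem.

For a single discontinuous system, LaSalle–Yoshizawa results with regular Lyapunov functions are available in [2], and less conservative derivatives for a single inclusion are developed in [3]. Results such as [4] and [5] address state-dependent switching; however, they concern autonomous, continuous subsystems on a well-behaved partition. The main theorem of Kamalapurkar et al. [1, Theorem 2] allows countably many discontinuous, time-varying subsystems and a nonregular Lyapunov function, provided that the switching is locally finite in the state.

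Most of the proof in [1] is spent on passing from the subsystems to the switched system. The regularized switched system is first placed inside the convex hull of the regularized subsystems, using Carathéodory's theorem and repeated extraction of subsequences. A second argument handles the null sets in the Filippov case. A third extends the Lyapunov inequality to the convex hull, generalizing an observation that [1] credits to [6]. The containment can also be derived from the description of a regularization by limiting velocities [7]. However, that description rests on a similar convexity argument and, in the Filippov case, on the construction of an exceptional null set (cf. [8, Section 2]).

In this note, [1, Theorem 2] is proved under its original hypotheses and without those steps. At a fixed state and time, the Lyapunov condition is a family of affine inequalities in the velocity. By compactness, each inequality holds, up to $\varepsilon$, for the nearby values of each subsystem. It then holds for the nearby values of the switched system, and therefore on its regularization.

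The individual tools are classical. Testing a regularization with linear functionals goes back to Filippov [9] (see also [10, Section 3.3.1]). The analysis along a solution is the usual LaSalle–Yoshizawa argument, as in [1], [2], and [11, Theorem 8.4], and its last step is the direct proof of Barbălat's lemma in [12]. Beyond elementary analysis, only the support formula for the Clarke gradient and Filippov's local existence theorems are quoted.

Sections II and III fix the notation and the hypotheses. Section IV contains the switching argument, Section V derives a dissipation inequality, and Section VI proves the theorem. Section VII comments on the proof and on the switching restriction, and Section VIII concludes.

## II. Notation

The Euclidean norm is written $\|\cdot\|$, and $\mathrm B(x,r)$ and $\overline{\mathrm B}(x,r)$ are the open and closed balls. The closed convex hull of $A$ is $\overline{\operatorname{co}}\,A$, the vector obtained by stacking $a$ over $b$ is $[a;b]$, and $g(U,t):=\{g(y,t)\mid y\in U\}$. Measurability and null sets refer to Lebesgue measure. The Clarke gradient $\partial V$ of a locally Lipschitz function $V$ satisfies [13, Proposition 2.1.2]

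$$
\max_{p\in\partial V(z)}p^Tw=\limsup_{z'\to z,\ h\downarrow0}\frac{V(z'+hw)-V(z')}{h}. \tag{1}
$$

## III. Switched systems and their regularizations

Let $\mathcal N^o\subseteq\mathbb N$. Given subsystems $f_\sigma:\mathbb R^n\times\mathbb R_{\ge t_0}\to\mathbb R^n$, $\sigma\in\mathcal N^o$, and a switching signal $\rho:\mathbb R^n\times\mathbb R_{\ge t_0}\to\mathcal N^o$, the switched system is

$$
\dot x=f(x,t):=f_{\rho(x,t)}(x,t). \tag{2}
$$

To treat both regularizations together, call a subset of $\mathbb R^n$ *negligible* if it is empty (Krasovskii case) or if it is null (Filippov case). Either case is fixed throughout. Let

$$
\mathcal U(x):=\{\mathrm B(x,\delta)\setminus N\mid \delta>0,\ N\text{ negligible}\}.
$$

This family is closed under finite intersections. The regularization of a function $g$ is, by definition,

$$
\mathrm K[g](x,t):=\bigcap_{U\in\mathcal U(x)}\overline{\operatorname{co}}\,g(U,t). \tag{3}
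$$

Write $F:=\mathrm K[f]$ and $F_\sigma:=\mathrm K[f_\sigma]$. A *solution* of (2) is a locally absolutely continuous function on an interval that satisfies $\dot x(t)\in F(x(t),t)$ for almost all $t$. It is *maximal* if it cannot be extended to the right as a solution, and *complete* if its interval is unbounded above.

The standing hypotheses of [1] are in force throughout.

- **(H1)** The functions $f_\sigma$ and $\rho$ are measurable in $t$ for each $x$ (Krasovskii case), or measurable in $(x,t)$ (Filippov case).
- **(H2)** For each $R>0$ there is $M_R>0$ such that, for every $\sigma$ and $t$, $\|f_\sigma(y,t)\|\le M_R$ for all $y\in\mathrm B(0,R)$ outside a negligible set, which may depend on $\sigma$ and $t$.

In the Filippov case, a bound for almost all $(y,t)$ is enough. By Fubini's theorem, it gives (H2) outside one null set of times. Setting every $f_\sigma$ to zero at those times affects neither the solutions nor any other hypothesis.

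Since $\mathcal N^o$ is countable, $f$ inherits the measurability in (H1) and the bound in (H2). In particular,

$$
F(x,t)\subseteq\overline{\mathrm B}(0,M_R)\quad\text{whenever }\|x\|<R. \tag{4}
$$

## IV. Switching and affine inequalities

The switching restriction is that of [1].

**Assumption 1.** For every $(x,t)$, the function $\rho(\cdot,t)$ takes finitely many values on some ball $\mathrm B(x,\delta^*)$. △

The first step is a standard property of compact sets, applied to (3).

**Lemma 1.** *Let $g$ be $f$ or one of the $f_\sigma$. If an open set $O$ contains $\mathrm K[g](x,t)$, then it contains $\overline{\operatorname{co}}\,g(U,t)$ for some $U\in\mathcal U(x)$.*

*Proof.* The closed sets $(\overline{\operatorname{co}}\,g(U,t))\setminus O$, $U\in\mathcal U(x)$, have empty intersection, and by (H2) one of them is compact. Hence finitely many of them, corresponding to $U_1,\dots,U_m$, have empty intersection. Take $U=U_1\cap\dots\cap U_m$. ∎

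The choice $O=\emptyset$ shows that the compact convex sets $F(x,t)$ and $F_\sigma(x,t)$ are nonempty. The next proposition is the only step that uses Assumption 1.

**Proposition 1.** *Let Assumption 1 hold, fix $(x,t)$, and let $\ell:\mathbb R^n\to\mathbb R$ be affine. If $\ell\le0$ on $F_\sigma(x,t)$ for every $\sigma\in\mathcal N^o$, then $\ell\le0$ on $F(x,t)$.*

*Proof.* Choose $\delta^*$ so that $\mathcal N:=\rho(\mathrm B(x,\delta^*),t)$ is finite, and let $\varepsilon>0$. For each $\sigma\in\mathcal N$, Lemma 1 with $O=\{\ell<\varepsilon\}$ gives $U_\sigma\in\mathcal U(x)$ such that $\ell(f_\sigma(y,t))<\varepsilon$ for all $y\in U_\sigma$. The set

$$
U:=\mathrm B(x,\delta^*)\cap\bigcap_{\sigma\in\mathcal N}U_\sigma
$$

belongs to $\mathcal U(x)$. If $y\in U$, then $\rho(y,t)\in\mathcal N$, so $\ell(f(y,t))<\varepsilon$. Since $\{\ell\le\varepsilon\}$ is closed and convex,

$$
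F(x,t)\subseteq\overline{\operatorname{co}}\,f(U,t)\subseteq\{\ell\le\varepsilon\}.
$$

Let $\varepsilon\downarrow0$. ∎

As in [1], completeness requires local existence of solutions. The following special cases of Filippov's theorems are used.

- **(E1)** [14, §7, Theorem 8]. If $g$ is measurable and essentially bounded near $(\xi,\tau)$, then $\dot x=g(x,t)$, $x(\tau)=\xi$, has a Filippov solution on $[\tau,\tau+d]$ for some $d>0$.
- **(E2)** [14, §7, Theorem 5]. Let $G$ be a bounded set-valued map on $\overline{\mathrm B}(\xi,1)\times[\tau,\tau+1]$ with nonempty, closed, convex values. Suppose that $G$ is upper semicontinuous in $x$ and has a selection that is measurable in $t$ for each $x$. Then $\dot x\in G(x,t)$, $x(\tau)=\xi$, has a solution on $[\tau,\tau+d]$ for some $d>0$.

**Lemma 2.** *For all $\xi\in\mathbb R^n$ and $\tau\ge t_0$, system (2) has a solution with $x(\tau)=\xi$ on $[\tau,\tau+d]$ for some $d>0$.*

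*Proof.* In the Filippov case, extend $f$ by zero to $t<t_0$ and apply (E1). In the Krasovskii case, apply (E2) to $F$ with the selection $f$. Only upper semicontinuity remains to be checked. By Lemma 1, an open set containing $F(x,t)$ contains some $\overline{\operatorname{co}}\,f(\mathrm B(x,\delta),t)$, and hence contains $F(x',t)$ for all $x'\in\mathrm B(x,\delta)$. ∎

## V. Non-strict Lyapunov functions and dissipation

Let $\mathcal D\subseteq\mathbb R^n$ be an open connected set containing the origin, and let $\Omega:=\mathcal D\times\mathbb R_{\ge t_0}$. The following definition combines [1, Definitions 1 and 2].

**Definition 1.** Let $\underline W,\overline W,W:\mathcal D\to\mathbb R$ be continuous, with $\underline W$ and $\overline W$ positive definite and $W$ positive semidefinite. Let $G$ be a set-valued map with nonempty compact values. A locally Lipschitz function $V:\Omega\to\mathbb R$ is a *non-strict Lyapunov function* for $G$, with bounds $\underline W,\overline W,W$, if

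$$
\underline W(x)\le V(x,t)\le\overline W(x),\qquad\forall(x,t)\in\Omega, \tag{5}
$$

and, for all $t$ outside a null set,

$$
\max_{p\in\partial V(x,t)}\ \max_{q\in G(x,t)}p^T[q;1]\le-W(x),\qquad\forall x\in\mathcal D. \tag{6}
$$

It is *common* to the family $\{F_\sigma\}$ if this holds for each $G=F_\sigma$ with the same three bounds. △

The usual dissipation inequality follows directly from (1), whether or not $V$ is regular.

**Lemma 3.** *Let $V$ be a non-strict Lyapunov function for $F$, and let $x(\cdot)$ be a solution of (2) with $x([t_0,t])\subset\mathcal D$. Then*

$$
\underline W(x(t))+\int_{t_0}^tW(x(s))\,\mathrm ds\le\overline W(x(t_0)). \tag{7}
$$

*Proof.* Since $V$ is Lipschitz on compact subsets of $\Omega$, the function $v(s):=V(x(s),s)$ is absolutely continuous on $[t_0,t]$. For almost every $s\in(t_0,t)$, the derivatives $\dot v(s)$ and $\dot x(s)$ exist, $\dot x(s)\in F(x(s),s)$, and (6) holds at time $s$. For such $s$, the expansion $x(s+h)=x(s)+h\dot x(s)+o(h)$, the Lipschitz property, and (1) give

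$$
\dot v(s)=\lim_{h\downarrow0}\frac{V(x(s)+h\dot x(s),s+h)-V(x(s),s)}{h}
\le\max_{p\in\partial V(x(s),s)}p^T[\dot x(s);1]\le-W(x(s)).
$$

Integrate and apply (5). ∎

## VI. The invariance-like theorem for switched systems

The preceding results yield [1, Theorem 2], for either regularization.

**Theorem 1.** *Let (H1), (H2), and Assumption 1 hold. Let $V$ be a common non-strict Lyapunov function for $\{F_\sigma\}$ with bounds $\underline W,\overline W,W$. Let $r>0$ and $c$ satisfy*

$$
\overline{\mathrm B}(0,r)\subset\mathcal D,\qquad 0<c<\min_{\|x\|=r}\underline W(x).
$$

*Then every maximal solution of (2) with $x(t_0)\in\mathrm B(0,r)$ and $\overline W(x(t_0))\le c$ is complete, remains in $\mathrm B(0,r)$, and satisfies*

$$
\lim_{t\to\infty}W(x(t))=0.
$$

*If $\mathcal D=\mathbb R^n$ and all sublevel sets of $\underline W$ are compact, then every maximal solution, from any $x(t_0)\in\mathbb R^n$, is complete and bounded and satisfies $W(x(t))\to0$.*

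*Proof.* *Decrease.* Since $\mathcal N^o$ is countable, there is one null set of times outside which (6) holds for every $F_\sigma$. Fix $t$ outside this set, $x\in\mathcal D$, and $p\in\partial V(x,t)$. The affine function

$$
\ell(q):=p^T[q;1]+W(x)
$$

is nonpositive on every $F_\sigma(x,t)$, and hence on $F(x,t)$ by Proposition 1. Thus $V$ is a non-strict Lyapunov function for $F$, and Lemma 3 applies.

*Boundedness.* If the solution left $\mathrm B(0,r)$, then at the first time $t$ with $\|x(t)\|=r$, inequality (7) would give $\underline W(x(t))\le c$. This contradicts the choice of $c$. So the solution remains in $\mathrm B(0,r)$, and by (4) it is Lipschitz with constant $M_r$.

*Completeness.* Suppose that its interval of definition has a finite right endpoint $T$. Being Lipschitz, the solution has a limit at $T$. Lemma 2 then continues it beyond $T$, contradicting maximality.

*Convergence.* By (7), $\int_{t_0}^\infty W(x(s))\,\mathrm ds\le c$. Let $\omega$ be the modulus of continuity of $W$ on $\overline{\mathrm B}(0,r)$. For $h>0$ and $s\in[t,t+h]$, the Lipschitz bound gives $W(x(t))\le W(x(s))+\omega(M_rh)$. Averaging over $s$ yields

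$$
0\le W(x(t))\le\frac1h\int_t^\infty W(x(s))\,\mathrm ds+\omega(M_rh).
$$

Let $t\to\infty$, and then $h\downarrow0$.

*Global statement.* Given $x(t_0)$, choose $c>\overline W(x(t_0))$, and then $r$ such that $\{\underline W\le c\}\subset\mathrm B(0,r)$. By (5), $x(t_0)\in\mathrm B(0,r)$. Also, $\underline W>c$ on the compact sphere $\|x\|=r$, so the first part applies. ∎

## VII. Comments on the proof and the switching restriction

Lemma 1 and Proposition 1 replace three arguments in [1]: the Krasovskii proof of its Proposition 1, the Filippov proof of that proposition, and the proof of its Proposition 2. No velocity is written as a convex combination, so Carathéodory's theorem and the subsequences are not needed. Compactness reduces the uncountable intersection in (3) to a finite one, so no distinguished null set has to be constructed.

**Remark 1.** The containment in [1, Proposition 1] was not used, but it follows at once. A closed convex set is the intersection of the closed half-spaces that contain it. Hence, under (H2) and Assumption 1, Proposition 1 gives

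$$
F(x,t)\subseteq\overline{\operatorname{co}}\bigcup_{\sigma\in\mathcal N^o}F_\sigma(x,t)\quad\text{for every }(x,t).
$$

The additional condition [1, (8)], imposed there to obtain the Filippov containment at all times, is not required.

By [1, Example 1], this containment can fail without Assumption 1. The next example shows that Theorem 1 itself can fail. It uses the familiar mechanism of unstable motion along a set where $V$ is not differentiable (cf. [1, Example 2]).

**Example 1.** On $\mathbb R^2$, let $V(x):=|x_1|+|x_2|$ and, for $\sigma\in\mathbb N$,

$$
f_\sigma(x):=-x+\min(1,\sigma|x_2|)\,g(x),\qquad g(x):=[2x_1;\,-2|x_1|\operatorname{sgn}(x_2)].
$$

Each $f_\sigma$ is continuous, and $\|f_\sigma(x)\|\le4\|x\|$. Every $p\in\partial V(x)$ satisfies $p^Tx=V(x)$, and also $p^Tg(x)=0$ if $x_2\ne0$. Hence $p^Tf_\sigma(x)=-V(x)$ everywhere, so $V$ is a common Lyapunov function with all three bounds equal to $V$.

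Let $\rho(x):=\lceil1/|x_2|\rceil$ for $x_2\ne0$, and $\rho(x):=1$ otherwise. Then $f(x)=-x+g(x)$ for $x_2\ne0$. At a point $[a;0]$ with $a>0$, the limits of $f$ from the two open half-planes are $[a;\pm2a]$. Their midpoint $[a;0]$ therefore lies in both regularizations. Consequently, $x(t)=[a\,\mathrm e^{t-t_0};0]$ is an unbounded solution for every $a>0$. △

## VIII. Conclusion

For uniformly locally bounded subsystems under locally finite switching, an affine inequality that holds on every regularized subsystem also holds on the regularized switched system. Together with local existence and the classical dissipation argument, this fact proves the invariance-like theorem of [1], in its local and global forms, for Filippov and Krasovskii solutions alike.

## References

[1] R. Kamalapurkar, J. A. Rosenfeld, A. Parikh, A. R. Teel, and W. E. Dixon, "Invariance-like results for nonautonomous switched systems," arXiv:1609.05880; journal version in *IEEE Trans. Autom. Control*, vol. 64, no. 2, 2019. Statement numbers and comparisons refer to the arXiv text.

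[2] N. Fischer, R. Kamalapurkar, and W. E. Dixon, "LaSalle-Yoshizawa corollaries for nonsmooth systems," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013; see also arXiv:1205.6765.

[3] R. Kamalapurkar, W. E. Dixon, and A. R. Teel, "On reduction of differential inclusions and Lyapunov stability," arXiv:1703.07071.

[4] M. Ahmadi, H. Mojallali, and R. Wisniewski, "On robust stability of switched systems in the context of Filippov solutions," arXiv:1707.09345.

[5] M. Della Rossa, A. Tanwani, and L. Zaccarian, "Max-min Lyapunov functions for switched systems and related differential inclusions," arXiv:2006.07227.

[6] J. I. Poveda and A. R. Teel, "A framework for a class of hybrid extremum seeking controllers with dynamic inclusions," *Automatica*, vol. 76, 2017.

[7] B. E. Paden and S. S. Sastry, "A calculus for computing Filippov's differential inclusion with application to the variable structure control of robot manipulators," *IEEE Trans. Circuits Syst.*, vol. 34, no. 1, pp. 73–82, 1987.

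[8] M. Bivas, A. Daniilidis, and M. Quincampoix, "Characterization of Filippov representable maps and Clarke subdifferentials," arXiv:2003.00436.

[9] A. F. Filippov, "Differential equations with discontinuous right-hand side," *Mat. Sbornik*, vol. 51, pp. 99–128, 1960.

[10] S. Haller, "Generalized regularity and solution concepts for differential equations," arXiv:0806.1451.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[12] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," arXiv:1411.1611.

[13] F. H. Clarke, *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
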